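# Filtering for Optimization under Arbitrary Vanishing Noise: A Sharp Dini Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the particle filtering framework of Zhou, Fu, and Marcus, a global optimum is recovered as the limit of the filtering distributions of a random walk. Their convergence theorem assumes a summability condition on the unknown filtering densities. We replace it by a condition on the noise alone. The noise is $\sigma_k\xi_k$, where the $\xi_k$ have symmetric densities that are uniformly bounded, are uniformly positive near the origin, and have a bounded moment of some positive order. Suppose that the maximizer is unique, interior and well separated, that the objective is Dini continuous near it, and that the observation density is Lipschitz. We prove that the exact filter then converges to the maximizer whenever $\sigma_k\to0$, with no requirement of rate or monotonicity. This condition is also necessary if the observations stay bounded away from the optimal value. The Dini condition is sharp: for every concave modulus of continuity that violates it, convergence fails for some objective with that modulus and some vanishing Gaussian noise. For bounded measurable objectives whose near-optimal sets have positive measure, convergence still holds in time average.

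## I. Introduction

Many randomized methods for black-box optimization alternate between perturbing a population of candidate solutions and reweighting it in favor of the better ones. Zhou, Fu, and Marcus [12] identified the idealized form of this procedure with a nonlinear filter and related it to estimation of distribution algorithms, the cross-entropy method, and model reference adaptive search. Their main result [12, Theorem 1] is that the mean objective value under the filtering density $b_k$ tends to the optimal value. It assumes that the changes made to the density by the perturbations are summable. This hypothesis involves the densities that one is trying to compute, and it is restrictive. For noise $\sigma_k\xi_k$, in the integrated form used in their proof, it forces $\sum_k\sigma_k^2<\infty$ (Corollary 1 below).

We ask whether $\sigma_k\to0$ is enough. The schedule may decay arbitrarily slowly, and it may be switched off and raised again infinitely often, as happens when noise is injected to counter premature convergence. The mean objective value is then no longer nearly monotone, and small losses can accumulate. Our main idea is to average the logarithms of the normalizing constants *backward* from the current time. This bounds the accumulated loss by one term for each dyadic time scale, and the sum of these terms is a Dini integral.

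We obtain three results for the symmetric noise of Assumption 2, which includes Gaussian, Student, and uniform noise.

1. For bounded measurable objectives whose near-optimal sets have positive measure, $\sigma_k\to0$ implies convergence in time average (Theorem 1). For this class of noise, that recovers the theorem of [12] with its summability condition in integrated form.
2. Suppose that the maximizer is interior and well separated, the objective is Dini continuous near it, and the observation density is Lipschitz. Then $\sigma_k\to0$ implies convergence of the whole sequence. The converse holds unless the observations themselves tend to the optimal value (Theorem 2).
3. No concave modulus of continuity outside the Dini class suffices, even for Gaussian noise (Theorem 3).

Like [12, Theorem 1], these results concern the exact filter and not its approximation by finitely many particles.

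The closest earlier results that we know are those of Gerber and Douc [6] and of Chen, Gerber, Andrieu, and Douc [2]. They treat random log-likelihoods, a more general type of objective than ours. They obtain convergence for polynomially decaying noise of any exponent, provided that Student moves are inserted at prescribed times, and [2] also treats truncated Gaussian noise with $\sigma_k=o(1/k)$. For deterministic objectives, Theorem 2 removes both the rate conditions and the heavy-tailed moves, and Theorem 3 identifies the regularity needed to do so. Other related work lets the selection pressure grow while the perturbation kernel is fixed [4], or takes the long-time limit at fixed noise before sending the noise to zero [9, 10]. Our counterexample repeatedly uses the known tendency of noise to favor broad peaks over higher narrow ones [11]. Standard tools are credited where they are used.

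## II. Filtering with Vanishing Noise

Let $\mathcal X\subset\mathbb R^n$ be compact. Let $H:\mathcal X\to[H_{lb},H_{ub}]$ be Borel with a unique maximizer $x^*$, and write $H^*=H(x^*)$ and $D=H_{ub}-H_{lb}$. The state-space model of [12] is

$$X_k=X_{k-1}+U_k,\qquad Y_k=H(X_k)-V_k. \tag{1}$$

Throughout, the density $\varphi$ of $V_k$ satisfies the condition of [12]:

(C) $\varphi$ vanishes outside $[0,D]$, and on $[0,D]$ it is continuous, positive, and strictly increasing.

We fix observations $H_{lb}=y_0\le y_1\le\cdots$ with every $y_k<H^*$, and set $\bar y=\lim y_k$. The prior $b_0$ is a density on $\mathcal X$ that is positive almost everywhere. Points outside $\mathcal X$ have likelihood zero. With $\psi=\log\varphi$, define

$$g_k(x)=\psi(H^*-y_k)-\psi(H(x)-y_k)\ge0$$

if $x\in\mathcal X$ and $H(x)\ge y_k$, and $g_k(x)=\infty$ otherwise. Let $b_{k|k-1}$ be the density of $X+U_k$ when $X\sim b_{k-1}$ is independent of $U_k$. Bayes' rule reads

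$$b_k=e^{\ell_k-g_k}\,b_{k|k-1},\qquad \ell_k=-\log\int e^{-g_k}b_{k|k-1}\,dx\ \ge 0. \tag{2}$$

We write $b_k(A)$ for the mass of a set $A$, $|A|$ for its Lebesgue measure, and $B(x,r)$ for a closed Euclidean ball.

*Assumption 1:* For every $\eta>0$, the set $\{H>H^*-\eta\}$ has positive Lebesgue measure.

*Assumption 2:* $U_k=\sigma_k\xi_k$, where $\sigma_k\ge0$ and the $\xi_k$ are independent with even densities $p_k$. There are $c_0,C_0>0$ and $\gamma\in(0,2]$ such that, for all $k$,

$$p_k\le C_0,\qquad p_k\ge c_0\ \text{ on }B(0,1),\qquad \mathbb E|\xi_k|^\gamma\le C_0 .$$

Assumption 1 is the positive-measure hypothesis of [12], in the form without which no sequence of densities could have mean objective value tending to $H^*$. Assumption 2 is more specific than the kernel hypothesis of [12], but it allows the shape of the noise to change with $k$. Both are in force in Sections II and III.

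*Lemma 1:* The recursion (2) is well defined. For $0\le s<t$, with $X_s\sim b_s$ and $X_j$ following the random walk in (1),

$$\exp\Big(-\sum_{j=s+1}^t\ell_j\Big)=\mathbb E\exp\Big(-\sum_{j=s+1}^t g_j(X_j)\Big). \tag{3}$$

For $\eta\in(0,D]$, let $\kappa(\eta)=\min_{\eta\le u\le D}[\psi(u)-\psi(u-\eta)]>0$. Then $g_k\ge\kappa(\eta)$ on $\{H\le H^*-\eta\}$, and

$$\mathbb E_{b_k}[g_k]\le\ell_k,\qquad H^*-\mathbb E_{b_k}[H]\le\eta+D\ell_k/\kappa(\eta). \tag{4}$$

*Proof:* Suppose $b_{k-1}>0$ a.e. on $\{H\ge y_{k-1}\}$. The same is then true of $b_{k|k-1}$, since either $\sigma_k=0$ or $b_{k|k-1}(x)\ge c_0\sigma_k^{-n}b_{k-1}(B(x,\sigma_k))$. By Assumption 1, $\ell_k<\infty$, and $b_k>0$ a.e. on $\{H\ge y_k\}$. This proves the first claim by induction. Iterating (2) gives the Feynman–Kac formula (3); see [3].

The bound on $g_k$ follows from the monotonicity of $\psi$. The difference $\ell_k-\mathbb E_{b_k}[g_k]$ is the relative entropy of $b_k$ with respect to $b_{k|k-1}$, so it is nonnegative. Markov's inequality gives the last bound. ■

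It therefore suffices to control $\ell_k$. The next lemma does so on average, by the change-of-measure method of Donsker and Varadhan [5].

*Lemma 2:* Let $\sigma_k\to0$, let $A\subset\mathcal X$ be Borel with $|A|>0$, and let $X_0$ be uniform on $A$. Then $k^{-1}\log P(X_1,\ldots,X_k\in A)\to0$.

*Proof:* We replace step $j$ by a transition that preserves the uniform law on $A$. Let $h_j$ be its relative entropy with respect to the original step, averaged over a uniform starting point. If $\sigma_j=0$, no change is needed and $h_j=0$.

Otherwise, let $K(x,x')=\sigma_j^{-n}p_j((x'-x)/\sigma_j)$. Put $r(x)=1-\int_AK(x,x')dx'$ on $A$ and $r=0$ off $A$. Partition $\mathbb R^n$ into congruent cubes $Q$ of diameter $\sigma_j$. Within one cube, $K\ge c_1/|Q|$ with $c_1=c_0n^{-n/2}$. Set $R_Q=\int_Qr$ and $R=\sum_QR_Q$. For $x\in A\cap Q$ and $x'\in A$, define

$$\tilde K(x,x')=K(x,x')+\frac{r(x)r(x')}{R_Q}I\{x'\in Q\},$$

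omitting the second term if $R_Q=0$. This is a symmetric Markov kernel on $A$, up to null sets, so it preserves the uniform law.

The law $\tilde K(x,\cdot)$ is a mixture, with weights $1-r(x)$ and $r(x)$, of two laws. Their relative entropies with respect to $K(x,\cdot)$ are at most $-\log(1-r(x))$ and $\log(|Q|/(c_1R_Q))$. Convexity of relative entropy, the bound $-(1-r)\log(1-r)\le r$, and Jensen's inequality give

$$|A|\,h_j\le R+\sum_QR_Q\log\frac{|Q|}{c_1R_Q}\le R+R\log\frac{M}{c_1R}.$$

Here $M$ bounds, uniformly in $j$, the total volume of the cubes that meet $\mathcal X$. By continuity of translation in $L^1$, $R=\mathbb E|A\setminus(A-U_j)|\to0$. Hence $h_j\to0$.

The modified chain stays in $A$, and its relative entropy up to time $k$ is $\sum_{j\le k}h_j$. By Jensen's inequality, $P(X_1,\ldots,X_k\in A)\ge\exp(-\sum_{j\le k}h_j)$. ■

*Theorem 1:* Under Assumptions 1 and 2, if $\sigma_k\to0$, then

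$$\lim_{k\to\infty}\frac1k\sum_{j=1}^k\mathbb E_{b_j}[H]=H^*.$$

If moreover $\bar y<H^*$, then $k^{-1}\sum_{j\le k}\ell_j\to0$.

*Proof:* If $\bar y=H^*$, use $\mathbb E_{b_k}[H]\ge y_k$. Suppose $\bar y<H^*$ and fix $\epsilon>0$. By Assumption 1 and the uniform continuity of $\psi$, there is a set $A$ of positive measure on which $g_j\le\epsilon$ for all $j$ and $b_0$ is bounded below by a positive constant. Restrict (3), with $s=0$, to paths in $A$. Lemma 2 gives $\limsup k^{-1}\sum_{j\le k}\ell_j\le\epsilon$. Now apply (4). ■

The summability assumption of [12] is stated pointwise in $x$, and the proof there uses its integral over $\mathcal X$:

$$\sum_kd_k<\infty,\qquad d_k=\int_{\mathcal X}|b_{k|k-1}-b_{k-1}|\,dx. \tag{5}$$

*Corollary 1:* Under Assumptions 1 and 2, condition (5) implies $\sum_k\sigma_k^2<\infty$ and $\mathbb E_{b_k}[H]\to H^*$.

*Proof:* The $L^1(\mathbb R^n)$ distance between $b_{k|k-1}$ and $b_{k-1}$ is at most $2d_k$. Fix $\zeta\ne0$ with $|\zeta\cdot x|\le1$ on $\mathcal X$. The characteristic function of $b_{k-1}$ at $\zeta$ has modulus at least $\cos1>1/2$. Hence $\mathbb E[1-\cos(\sigma_k\zeta\cdot\xi_k)]\le4d_k$. By Assumption 2, the left side is at least a positive constant times $\min(\sigma_k^2,1)$. This proves the first claim.

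The likelihood is a nondecreasing function of $f=(H-H_{lb}+1)I_{\mathcal X}$. The covariance argument of [12, Lemma 1] therefore gives

$$\mathbb E_{b_k}[f]\ge\mathbb E_{b_{k|k-1}}[f]\ge\mathbb E_{b_{k-1}}[f]-(D+1)d_k.$$

Thus $\mathbb E_{b_k}[H]$ converges, and Theorem 1 identifies the limit. ■

## III. Convergence for Every Vanishing Schedule

To pass from time averages to the whole sequence without (5), we need some regularity near the maximizer.

*Assumption 3:* The density $\varphi$ is Lipschitz on $[0,D]$. For some $\rho>0$, we have $B(x^*,2\rho)\subset\mathcal X$ and $\sup\{H(x):|x-x^*|>\rho\}<H^*$. On $B(x^*,2\rho)$, $|H(x)-H(x')|\le\omega(|x-x'|)$, where $\omega$ is nondecreasing and satisfies the Dini condition

$$\int_0^1\frac{\omega(r)}r\,dr<\infty. \tag{6}$$

This assumption implies Assumption 1. It requires no continuity away from $x^*$. Every Hölder modulus satisfies (6), and a modulus equal to $(\log(1/r))^{-p}$ near zero satisfies it exactly when $p>1$.

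We first bound the cost of keeping the walk in a small ball.

*Lemma 3:* There is $C_1=C_1(n,c_0,C_0,\gamma)$ such that, for all $r>0$ and $s<t$,

$$P\Big(\max_{s<j\le t}|X_j-X_s|\le r\Big)\ge\exp\Big(-C_1r^{-\gamma}\sum_{j=s+1}^t\sigma_j^\gamma\Big).$$

*Proof:* Put $\delta=r/(2n+1)$, $\epsilon_j=C_0(\sigma_j/\delta)^\gamma$, and $E=\sum_{j=s+1}^t\epsilon_j$. Then $\mathbb E\min(1,|U_j|^2/\delta^2)\le\epsilon_j$. Call a block $I$ of consecutive indices *quiet* if all partial sums of the $U_j$, starting from its first index, have norm at most $\delta$. Truncation at $\delta$, symmetry, and Kolmogorov's inequality show that $I$ is quiet with probability at least $1-\sum_I\epsilon_j$. If $E\le1/2$, we are done, since $1-E\ge e^{-2E}$.

Otherwise, divide the indices from left to right, extending each block as long as its total $\sum_I\epsilon_j$ stays at most $1/2$. An index with $\epsilon_j>1/2$ forms a block by itself. Any two adjacent blocks have total greater than $1/2$, so the number $N$ of blocks is at most $4E+1\le6E$. A singleton with $\epsilon_j>1/2$ is quiet with probability at least

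$$c_0|B(0,1)|\min(1,\delta/\sigma_j)^n\ge e^{-C\epsilon_j},$$

where $C\ge2$ depends only on $n,c_0,C_0,\gamma$. Hence all blocks are quiet with probability at least $e^{-CE}$.

We now use the theorem of Bárány and Grinberg [1]: any finite sequence of vectors of norm at most $\delta$ in $\mathbb R^n$ can be given signs so that all partial sums have norm at most $2n\delta$. Apply it to the block sums. For every outcome in which all blocks are quiet, one of the $2^N$ ways of changing the signs of whole blocks keeps the walk within $(2n+1)\delta=r$ of $X_s$. These sign changes preserve the law of the increments. The required probability is therefore at least $2^{-N}e^{-CE}$. ■

Suppose now that Assumption 3 holds and $\bar y<H^*$. Decrease $\rho$ so that $H>\bar y$ on $B(x^*,2\rho)$. Assumption 3 remains valid, by continuity and the uniqueness of $x^*$. Let $L$ be a Lipschitz constant of $\psi$. For $x,x'\in B(x^*,2\rho)$ and $j\ge s\ge1$,

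$$|g_j(x)-g_j(x')|\le L\omega(|x-x'|),\qquad g_j(x)\le g_s(x)+L(y_j-y_s). \tag{7}$$

By Lemma 1, there is $\kappa>0$ such that every $g_j$ is at least $\kappa$ outside $B(x^*,\rho)$. Define

$$\Gamma(v)=\inf_{0<r\le\rho}\big[L\omega(r)+C_1vr^{-\gamma}\big],\qquad v_{s,t}=\frac1{t-s}\sum_{j=s+1}^t\sigma_j^\gamma .$$

The function $\Gamma$ is nondecreasing. Taking $r=v^{1/(2\gamma)}$ for small $v$ shows that $\Gamma(0+)=0$ and $\int_0^1\Gamma(v)v^{-1}dv<\infty$. Lemma 3 and (7) give, for $x\in B(x^*,\rho)$,

$$\mathbb E\Big[e^{-\sum_{j=s+1}^tg_j(X_j)}\,\Big|\,X_s=x\Big]\ge\exp\Big(-\sum_{j=s+1}^tg_j(x)-(t-s)\Gamma(v_{s,t})\Big). \tag{8}$$

Finally, set

$$J=2/\kappa,\qquad\lambda_k=\ell_k+L(\bar y-y_k),\qquad A_{s,t}=\frac1{t-s+J}\sum_{j=s+1}^t\lambda_j .$$

The next lemma bounds the current value $\lambda_t$ by an average over the past.

*Lemma 4:* Under Assumptions 2 and 3, if $\bar y<H^*$, then for all $0\le s<t$,

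$$\min\Big\{\frac{\lambda_t}{1+J},\frac\kappa2\Big\}\le A_{s,t}+\sum_{m=1}^{t-s-1}\frac{\Gamma(v_{t-m,t})}m. \tag{9}$$

*Proof:* Let $1\le i<t$, and suppose first that $\lambda_i\le\kappa/2$. By (4), the set $G=\{g_i<\kappa\}\subset B(x^*,\rho)$ satisfies

$$b_i(G)\ge1-\ell_i/\kappa\ge e^{-J\ell_i},\qquad \mathbb E_{b_i}[g_i\mid G]\le\mathbb E_{b_i}[g_i]\le\ell_i.$$

Restrict (3) to $X_i\in G$, and apply (8), (7), and Jensen's inequality. We get

$$\sum_{j=i+1}^t\ell_j\le(t-i+J)\ell_i+L\sum_{j=i+1}^t(y_j-y_i)+(t-i)\Gamma(v_{i,t}).$$

Adding $L\sum_{j=i+1}^t(\bar y-y_j)$ to both sides yields $A_{i,t}\le\lambda_i+\Gamma(v_{i,t})$.

Write $\hat A_i=\min(A_{i,t},\kappa/2)$. Whether or not $\lambda_i\le\kappa/2$, we now have $\lambda_i\ge\hat A_i-\Gamma(v_{i,t})$. Since

$$A_{i-1,t}=\frac{(t-i+J)A_{i,t}+\lambda_i}{t-i+1+J},$$

it follows that $\hat A_{i-1}\ge\hat A_i-\Gamma(v_{i,t})/(t-i)$. Sum over $i=s+1,\ldots,t-1$ and use $A_{t-1,t}=\lambda_t/(1+J)$. ■

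For a slowly vanishing schedule, the sum in (9) need not be small when $s=0$. We therefore stop going backward once the noise has been large enough to carry mass to $x^*$ at small cost.

*Theorem 2:* Under Assumptions 2 and 3, if $\sigma_k\to0$, then

$$\lim_{k\to\infty}\mathbb E_{b_k}[H]=H^*,$$

and $b_k$ converges weakly to the point mass at $x^*$. Conversely, if $\bar y<H^*$ and $\mathbb E_{b_k}[H]\to H^*$, then $\sigma_k\to0$.

*Proof:* By Assumption 3, $\sup_{|x-x^*|>r}H<H^*$ for every $r>0$, and $H$ is continuous at $x^*$. The two forms of convergence are therefore equivalent. If $\bar y=H^*$, convergence follows from $\mathbb E_{b_k}[H]\ge y_k$. So assume $\bar y<H^*$.

Let $\sigma_k\to0$. By (4), it suffices to show that $\lambda_t\to0$. Fix $\theta\in(0,\kappa/2)$ and put $\theta'=\theta/(2+2J)$. We will choose first $\delta\in(0,1)$ small and then $s_0\ge1$ large. In particular, we require $\bar\sigma:=\sup_{j>s_0}\sigma_j\le\min(\rho,1)$. Call a pair $s<t$ *mobile* if

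$$\sum_{j=s+1}^{s+q}\sigma_j\ge4\rho,\qquad\text{where }q=\lceil\delta(t-s)\rceil .$$

(i) We first arrange that

$$s\ge s_0,\quad(s,t)\text{ mobile},\quad\lambda_s\le\kappa/2\quad\Longrightarrow\quad A_{s,t}<\theta'. \tag{10}$$

Under the hypotheses of (10), $b_s(B(x^*,\rho))\ge1/2$ by (4). Suppose $|X_{j-1}-x^*|=d$. With conditional probability at least $c_2=c_0|B(0,1/4)|$,

$$|X_j-x^*|\le\max(d-\sigma_j/4,\ \sigma_j/4).$$

This is trivial if $\sigma_j=0$. Otherwise, require $\xi_j$ to lie in the ball of radius $1/4$ whose center points from $X_{j-1}$ toward $x^*$ and has norm $\min(1/2,d/\sigma_j)$.

After $q$ such steps from $B(x^*,\rho)$, the walk is within $\bar\sigma$ of $x^*$ and has not left $B(x^*,\rho)$. Apply (8) to the remaining steps. Since $g_j(x^*)=0$, (3) and (7) give

$$\sum_{j=s+1}^t\ell_j\le\log2+q\big[\log(1/c_2)+L\omega(\rho)\big]+(t-s)\big[L\omega(\bar\sigma)+\Gamma(\bar\sigma^\gamma)\big].$$

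Mobility forces $q\ge4$, so $\log 2\le q\le2\delta(t-s)$. Hence

$$A_{s,t}\le2\delta\big[1+\log(1/c_2)+L\omega(\rho)\big]+L\omega(\bar\sigma)+\Gamma(\bar\sigma^\gamma)+L(\bar y-y_{s_0}).$$

Fix $\delta$ so that the first term is less than $\theta'/2$. Then (10) holds for all large $s_0$.

(ii) Given $t>s_0$, let $s(t)$ be the largest $s\in[s_0,t)$ for which $(s,t)$ is mobile. If there is none, let $s(t)=s_0$. Write $F(m)=\sum_{j=t-m+1}^t\sigma_j$, with $F(0)=0$. For $1\le m<t-s(t)$, the pair $(t-m,t)$ is not mobile, so

$$F(m)\le4\rho+F(m-\lceil\delta m\rceil).$$

By induction, $F(m)\le K\sqrt m$ in this range, where $K=4\rho/(1-\sqrt{1-\delta})$. Put $\gamma'=\min(\gamma,1)$. By concavity, $v_{t-m,t}\le\min(\bar\sigma,Km^{-1/2})^{\gamma'}$. With $s=s(t)$, the sum in (9) is thus at most

$$\sum_{m=1}^\infty\frac1m\,\Gamma\big(\min(\bar\sigma,Km^{-1/2})^{\gamma'}\big).$$

This series is dominated by $\sum_m m^{-1}\Gamma((Km^{-1/2})^{\gamma'})$, which converges because $\int_0^1\Gamma(v)v^{-1}dv<\infty$. By dominated convergence, it is less than $\theta'$ for large $s_0$. We now fix $s_0$.

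(iii) Suppose $t>s_0$ and $\lambda_t>\theta$. The left side of (9) is at least $2\theta'$, so (ii) gives $A_{s(t),t}>\theta'$. By (10), either $s(t)=s_0$ or $\lambda_{s(t)}>\kappa/2>\theta$. In the second case, repeat the argument with $s(t)$ in place of $t$.

This partitions $(s_0,t]$ into intervals on each of which the mean of $\lambda_j$ exceeds $\theta'$. Hence $\sum_{j=s_0+1}^t\lambda_j>\theta'(t-s_0)$. By Theorem 1 and $y_j\to\bar y$, this is impossible for large $t$. Thus $\limsup\lambda_t\le\theta$, and $\theta$ was arbitrary.

(iv) For the converse, suppose that $b_k$ converges to the point mass at $x^*$, but $\sigma_k\ge2r$ infinitely often for some $r\in(0,\rho]$. For all large such $k$, we have $b_{k-1}(B(x^*,r))\ge1/2$. Then $b_{k|k-1}\ge c_0\sigma_k^{-n}/2$ on $B(x^*,r)$, while $b_{k|k-1}\le C_0\sigma_k^{-n}$ everywhere. By (2) and (7),

$$b_k\le\frac{2C_0e^{L\omega(\rho)}}{c_0|B(x^*,r)|}.$$

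Uniformly bounded densities cannot converge to a point mass, which is a contradiction. ■

*Remark 1:* The proofs of Theorem 1 and of the sufficiency part of Theorem 2 use the noise only to bound from below the weight of paths inside $\mathcal X$. Both statements therefore remain true when the kernels are truncated to $\mathcal X$ and renormalized, as in [2].

*Remark 2:* Lemma 4 also yields rates. In addition to Assumptions 2 and 3, suppose that:

- $\gamma=2$ and $\omega(r)=Cr^\alpha$ with $0<\alpha\le1$;
- $\sigma_k=O(k^{-\beta})$ with $0<\beta<1/2$;
- $\bar y<H^*$ and $\bar y-y_k=O(k^{-\mu})$, where $\mu=2\alpha\beta/(2+\alpha)$;
- $b_0$ is bounded away from zero near $x^*$, and $\psi'\ge c>0$ a.e.

Then $H^*-\mathbb E_{b_k}[H]=O(k^{-\mu}\log k)$. Indeed, $v_{t-m,t}=O(t^{-2\beta})$ uniformly in $m\le t$, so $\Gamma(v_{t-m,t})=O(t^{-\mu})$. Restricting (3) to $X_0\in B(x^*,1/t)$ and using (8) gives $A_{0,t}=O(t^{-\mu})$. Now apply (9) with $s=0$, then (4) and $g_k\ge c(H^*-H)$.

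## IV. Sharpness of the Dini Condition

By a *concave modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. In this section $\xi_k$ is standard Gaussian, $\varphi(u)\propto e^u$ on $[0,D]$, and $y_k=H_{lb}$. The likelihood is then proportional to $e^HI_{\mathcal X}$.

We add to the objective a row of small peaks of geometrically increasing width, and we raise the noise geometrically. Each increase washes out the peak that holds the mass and passes the mass to the next one. A step at width $w$ advances it by a multiple of $\omega(w)$. If (6) fails, the steps can cover the whole interval, however small the noise is.

*Lemma 5:* Let $\omega$ be a concave modulus that violates (6), let $H_0$ be Lipschitz on $\mathcal X=[0,1]$, and let $0<\epsilon<1$. There are a Lipschitz function $W:[0,1]\to[0,\epsilon]$ with modulus $\epsilon\omega$, and a finite sequence of noise levels in $(0,\epsilon]$, with the following property. Started from any a.e. positive density and run with these noise levels, the filter for $H_0+W$ ends with mass at most $\epsilon$ on $[0,1-\epsilon)$.

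*Proof:* (i) *Construction.* Let $\Lambda\ge1$ be a Lipschitz constant of $H_0$, and let $C_1$ be the constant of Lemma 3 for Gaussian noise with $\gamma=2$. Fix $\theta\in(0,1/5]$ with $C_1\theta^2\le1/10$, and set

$$\tau=\frac{\theta}{100\Lambda},\qquad R=1+\frac{60}\theta .$$

Call $w=R^{-j}$, $j\in\mathbb N$, *admissible* if $\epsilon\omega(w)\ge w^{1/4}$. Since (6) fails, $\sum_j\omega(R^{-j})=\infty$, and the inadmissible terms have a finite sum. For any sufficiently small $\bar w>0$, we can therefore choose admissible widths $w_1<\cdots<w_N\le\bar w$ such that the numbers

$$a_i=\epsilon\omega(w_i),\qquad x_0=w_1,\qquad x_i=x_{i-1}+\tau a_i$$

satisfy $1-\epsilon/2\le x_N\le1$. We take $\bar w$ so small that $a_i\le\epsilon$, $4w_i\le\tau a_i$, and the inequalities asserted below for small $w$ all hold. This restriction on $\bar w$ depends only on $\omega,\epsilon,\theta,\Lambda$.

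Let $W_i$ vanish outside $I_i=[x_i-4w_i,x_i]$, equal $a_i$ on $[x_i-3w_i,x_i-w_i]$, and be linear on the two remaining pieces. By concavity, $a_i\min(1,r/w_i)\le\epsilon\omega(r)$. Hence $W=\max_iW_i$ has modulus $\epsilon\omega$. The schedule consists of stages $i=1,\ldots,N$. Stage $i$ has $T_i=\lfloor1/(\Lambda w_i)\rfloor$ steps, with noise level $\theta w_i\sqrt{a_i}$.

(ii) *Comparison.* Define an auxiliary filter by conditioning the initial density on $[0,x_0]$ and multiplying the likelihood by $I_{[0,x_i]}$ throughout stage $i$. Let $\nu_0$ be its initial law and $\nu_i$ its law after stage $i$. At every step, the true density $b$ and the auxiliary density $\tilde b$ satisfy

$$b(x')\tilde b(x)\ge b(x)\tilde b(x')\qquad(x<x'). \tag{11}$$

This holds initially. It is preserved when both densities are multiplied by the same nonnegative function, and when $\tilde b$ is multiplied by a nonnegative nonincreasing one. It is also preserved by the Gaussian kernel $K$, by the usual total positivity argument [7]. Indeed, after convolution the difference of the two sides of (11) is

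$$\iint_{u<u'}\big[b(u')\tilde b(u)-b(u)\tilde b(u')\big]\big[K(u,x)K(u',x')-K(u,x')K(u',x)\big]\,du\,du'\ge0.$$

Integrating (11) over $x<1-\epsilon\le x'$ gives $b([0,1-\epsilon))\le\tilde b([0,1-\epsilon))$. It is therefore enough to prove

$$\int e^{(x_i-x)/w_i}\,\nu_i(dx)\le\exp(w_i^{-1/2}),\qquad i=1,\ldots,N, \tag{12}$$

since then $\nu_N([0,1-\epsilon))\le\exp(w_N^{-1/2}-\epsilon/(2w_N))\le\epsilon$ for small $w_N$.

We prove (12) by induction. Fix a stage $i$ and drop the index from $w,a,T,I$. Put $\sigma=\theta w\sqrt a$, $d=\tau a$, and $z(x)=x_i-x$. For small $w$,

$$\frac1{2\Lambda}\le wT\le\frac1\Lambda,\qquad\frac1a\le w^{-1/4},\qquad aT\ge\frac{w^{-3/4}}{2\Lambda}.$$

We have

$$\int e^{2z/w}d\nu_{i-1}\le\exp(2d/w+2w^{-1/2})\le e^{3d/w}. \tag{13}$$

For $i=1$, the first inequality holds because $x_0=w$. For $i>1$, it follows from the induction hypothesis and Jensen's inequality, since $2w_{i-1}\le w$. The second holds for small $w$. In particular, $\nu_{i-1}(z\le2d)\ge1/2$ for small $w$.

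Let $f=H_0-H_0(x_i)+W$ on $[0,x_i]$, and $f=-\infty$ elsewhere. Then $|f-W|\le\Lambda z$ on $[0,x_i]$. For the Gaussian walk with $X_0\sim\nu_{i-1}$ and noise level $\sigma$, define

$$u_m(A)=\mathbb E\big[e^{\sum_{j=1}^mf(X_j)};X_m\in A\big],\qquad Z=u_T(\mathbb R).$$

Thus $\nu_i=u_T/Z$.

(iii) *Lower bounds on $Z$.* For any deterministic path $\pi_0,\ldots,\pi_m$,

$$P\big(|X_j-\pi_j|\le w\text{ for all }j\le m\mid X_0=\pi_0\big)\ge\exp\Big(-\sum_{j=1}^m\frac{(\pi_j-\pi_{j-1})^2}{2\sigma^2}-\frac{am}{10}\Big). \tag{14}$$

To see this, shift the Gaussian increments by those of $\pi$. The linear term in the resulting exponent can be dropped by symmetry, since $\cosh\ge1$. Then apply Lemma 3, using $C_1\sigma^2/w^2\le a/10$.

Let $c=x_i-2w$. On $[c-w,c+w]$ we have $f\ge a-3\Lambda w\ge0.9a$ for small $w$. From a point of $I$, use (14) with a path that jumps to $c$ and stays there. This gives

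$$Z\ge u_{T-m}(I)\exp\Big(0.8am-\frac2{\theta^2a}\Big),\qquad0\le m<T. \tag{15}$$

Next, start from $x\in[0,x_{i-1}]$ with $z(x)\le2d$. Use a path that jumps to $x+w$, moves linearly to $c$ in $q=\lfloor T/10\rfloor\ge T/20$ further steps, and then stays there. The tube around this path lies in $[x,x_i]$. On it, $f\ge-2\Lambda d$ at the first $q$ times and $f\ge0.9a$ afterwards. The sum in (14) is at most

$$\frac1{2\theta^2a}+\frac{2d^2}{\sigma^2q}\le\frac1{2\theta^2a}+\frac{160\tau^2\Lambda^2}{\theta^2}aT=\frac1{2\theta^2a}+0.016\,aT.$$

Also $2\Lambda dq\le0.001\,aT$. Hence, for small $w$,

$$\log Z\ge(0.81-0.1-0.016-0.001)\,aT-\frac1{2\theta^2a}-\log2\ge0.6\,aT. \tag{16}$$

(iv) *Paths that avoid the current peak.* We claim that for $x\in[0,x_i]$ and $0\le m\le T$,

$$\mathbb E\Big[e^{\sum_{j=1}^mf(X_j)+z(X_m)/w};\,X_1,\ldots,X_m\notin I\ \Big|\ X_0=x\Big]\le2e^{2z(x)/w+0.2am}. \tag{17}$$

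Let $S=\bigcup_{j<i}I_j$, so that $|S|\le4w/(R-1)$. Off $I$, we have $f\le\Lambda z+aI_S$. Moreover,

$$\Lambda\sum_{j=1}^mz(X_j)+\frac{z(X_m)}w=\Big(\Lambda m+\frac1w\Big)z(x)-\sum_{j=1}^m\mu_jU_j,$$

where $\mu_j=\Lambda(m-j+1)+1/w\le2/w$. Tilt the law of each $U_j$ by $e^{-\mu_jU_j}$. Since $\mu_j^2\sigma^2/2\le2\theta^2a\le a/10$, the left side of (17) is at most

$$e^{2z(x)/w+am/10}\ \tilde{\mathbb E}\,e^{a\sum_{j=1}^mI_S(X_j)}.$$

Under the tilted law, the increments are still independent Gaussians of variance $\sigma^2$.

We bound the last expectation by Khasminskii's argument [8]. Let $M=\lceil10/a\rceil\le11/a$. From any time and position, the expected number of visits to $S$ in the next $M$ steps is at most

$$\sum_{j=1}^M\frac{|S|}{\sigma\sqrt{2\pi j}}\le\frac{|S|\sqrt M}\sigma\le\frac{4\sqrt{11}}{60\,a}\le\frac1{4a}.$$

Expand $\prod_j(1+(e^a-1)I_S(X_j))$ over a block of at most $M$ steps. By $e^a-1\le2a$ and the Markov property, its conditional expectation is at most $\sum_{p\ge0}2^{-p}=2$. The tilted expectation is thus at most $2^{1+m/M}\le2e^{am/10}$, which proves (17).

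(v) *Completion of the induction.* Split the paths according to their last visit to $I$ among the times $1,\ldots,T$. Since $z\le4w$ on $I$, (13) and (17) give

$$\int e^{z/w}du_T\le2e^{3d/w+0.2aT}+\sum_{m=0}^{T-1}2e^{8+0.2am}\,u_{T-m}(I).$$

Divide by $Z$. For the first term use (16) and $3d/w\le6\tau\Lambda aT\le0.4aT$. For the sum use (15). We obtain

$$\int e^{z/w}d\nu_i\le2+2e^8T\exp\Big(\frac2{\theta^2a}\Big)\le\exp(w^{-1/2})$$

for small $w$, because $T\le1/w$ and $1/a\le w^{-1/4}$. This is (12). ■

*Theorem 3:* Let $\omega$ be a concave modulus that violates (6), and let $n\ge1$. Take $\mathcal X=[0,1]^n$, a uniform prior, standard Gaussian $\xi_k$, $\varphi(u)\propto e^u$, and $y_k=H_{lb}$. There exist a function $H$ with modulus $\omega$ and a unique, interior maximizer, and positive numbers $\sigma_k\to0$, such that

$$\liminf_{k\to\infty}\mathbb E_{b_k}[H]<H^*.$$

*Proof:* First let $n=1$. Put $c=\omega(1)/2$ and $H^{(0)}(x)=-c|x-1/2|$, which has modulus $\omega/2$ by concavity. Given a Lipschitz function $H^{(m-1)}$, apply Lemma 5 with a parameter $\epsilon_m$. It gives a function $W_m$ and a block of $n_m$ noise levels, which we append to the schedule. Choose a maximizer $\hat x_m$ of $H^{(m-1)}+W_m$, and set

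$$H^{(m)}(x)=H^{(m-1)}(x)+W_m(x)-\epsilon_m'c|x-\hat x_m|.$$

Choose the positive numbers $\epsilon_1,\epsilon_1',\epsilon_2,\epsilon_2',\ldots$ successively so small that their sum is at most $1/2$ and the uniform limit $H=\lim H^{(m)}$ satisfies, in supremum norm,

$$\|H-H^{(0)}\|<\frac c4,\qquad\|H-H^{(m-1)}-W_m\|\le\frac1{n_m},\qquad\|H-H^{(m)}\|\le\frac{\epsilon_m'c}{2m}.$$

This is possible because each inequality only bounds the total size of perturbations chosen after its right side is known.

Then $H$ has modulus $\omega$, and $\sigma_k\to0$. The third inequality places every maximizer of $H$ within $1/m$ of $\hat x_m$ for every $m$, so the maximizer is unique. The first shows that $H(0)$ and $H(1)$ are less than $H(1/2)$, so the maximizer is interior.

Let $k_m=n_1+\cdots+n_m$. By the second inequality, replacing $H^{(m-1)}+W_m$ by $H$ during block $m$ changes the output density by a factor of at most $e^2$, whatever the input density. Lemma 5 therefore gives $b_{k_m}([0,1-\epsilon_m))\le e^2\epsilon_m$. Hence $\mathbb E_{b_{k_m}}[H]\to H(1)<H^*$.

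For $n>1$, perform this construction in the first coordinate with $\omega/2$. Then subtract $\omega(\sqrt n)/(2\sqrt n)$ times the distance of the remaining coordinates from $(1/2,\ldots,1/2)$. The resulting function has modulus $\omega$ and a unique, interior maximizer. The prior, the kernels, and the likelihood all factor, so the first marginal of $b_k$ is the one-dimensional filter. The conclusion follows. ■

*Remark 3:* The example satisfies every hypothesis of Theorem 2 except (6). By Theorem 1 its time averages do converge, so the time average in that theorem cannot be removed, even for continuous objectives and Gaussian noise.

## V. Conclusion

For the symmetric noise of Assumption 2, we replaced the summability hypothesis of [12] by the explicit condition $\sigma_k\to0$. Under Assumption 1, this condition gives convergence of the exact filter in time average. Under Assumption 3, it gives convergence of the whole sequence, and it is necessary when $\bar y<H^*$. Among concave moduli of continuity, the Dini condition is exactly what guarantees convergence for every vanishing schedule. Convergence of the whole sequence for maximizers on the boundary, asymmetric noise, and the error of finite particle approximations are not settled here.
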